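# Linear Neighborhood Effects Are Nearly the Hardest: Minimax Debiased Learning under Neighborhood Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiasing methods for recommendation under interference summarize the neighbors of a user-item pair by a prescribed treatment representation. We ask how well a given class of prediction models can be learned from one exposure matrix when the neighborhood effect is arbitrary. We assume known neighborhoods, independent exposures with known propensities, binary feedback, a bilinear loss, and a target law for neighborhood exposures with density at most $M$ relative to the logging law. Feedback may depend in any way on the neighbors' exposures and independent latent states. For every model class, network and propensity vector, we determine the minimax regret up to a factor $M\,\mathrm{polylog}(N)$, where $N$ is the number of pairs. Up to this factor, arbitrary neighborhood effects are no harder than linear ones, and their cost is a Gaussian complexity whose coefficient matrix has the sparsity pattern of the network. A nearly logarithmic factor in this characterization is necessary. The lower bound persists when only exposures spill over, provided the propensities are bounded away from zero and one. It also persists for row-column neighborhoods with a known count representation, provided every row and column count has variance at least one.

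## 1 Introduction

A recommender system observes feedback only on exposed user-item pairs, and inverse propensity scoring (IPS) is the standard correction for the resulting selection bias (Schnabel et al., 2016). Li et al. (2024) pointed out that the feedback of a pair also responds to what happens to other pairs. They summarized this neighborhood effect by a treatment representation, defined an ideal loss over its levels, and proposed neighborhood IPS (N-IPS) and doubly robust estimators.

However, two questions remain. First, the representation rests on prior knowledge, a limitation that Li et al. leave open. A pair with $d$ neighbors has $2^d$ potential outcomes, and it is unclear how much harder learning becomes when these are unrestricted. Second, overlapping neighborhoods make the observations dependent. Bounds for dependent data typically combine a measure of the model class with a degree or chromatic number of the network (Janson, 2004; Usunier et al., 2005; Zhang and Amini, 2024). They do not decide whether a particular class can be learned on a particular network. Indeed, two classes that differ only by a relabeling of the pairs can have polynomially different minimax regrets (Section 5).

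In this paper, we answer both questions for independent exposures with known propensities, binary feedback and bilinear losses, under a neighborhood overlap constant $M$. The neighbors' exposures and latent states may both spill over. We introduce the *neighborhood complexity* $\mathcal R^{\mathrm N}$, which measures how well the class can correlate with linear Gaussian spillovers on the network. Together with a selection complexity $\mathcal S$ that does not involve the network, it satisfies

$$
\frac{c\,(\mathcal S+\mathcal R^{\mathrm N})}{\log^{3/2}N}\le \mathrm{Reg}(\text{linear effects})\le \mathrm{Reg}(\text{arbitrary effects})\le CM\log^6\!N\,(\mathcal S+\mathcal R^{\mathrm N}).
$$

Here $\mathrm{Reg}$ is the minimax regret. The statement holds separately for each class, network and propensity vector, with no condition on the degrees or on the smallest propensity. The main step is a linearization inequality for local functions of independent variables, valid in every norm. For row-column neighborhoods whose counts have variance at least one, we further show that being told the feedback depends only on these counts improves the minimax regret by at most a factor $M\,\mathrm{polylog}(N)$.

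## 2 Preliminaries: Previous Formulation of the Neighborhood Effect

Let $\mathcal D$ be the set of user-item pairs, indexed by $j=(u,i)$, with $N=|\mathcal D|\ge3$. Features are treated as fixed. Pair $j$ has an exposure $o_j\in\{0,1\}$ and a known set of neighbors $\mathcal N_j\subseteq\mathcal D\setminus\{j\}$. We put $\bar{\mathcal N}_j=\mathcal N_j\cup\{j\}$. The formulation of Li et al. (2024) has two parts.

- The feedback of an exposed pair is a function $r_j(g_j)$ of a representation $g_j=\phi(o_{\mathcal N_j})$. Given a law $\pi$ on its levels and a loss $\delta$, the ideal loss of a prediction $f$ is $N^{-1}\sum_j\sum_g\pi(g)\,\delta(f_j,r_j(g))$.
- The ideal loss is estimated by weighting with the inverse of the joint propensity of $(o_j,g_j)$. The proof of the generalization bound treats the weighted terms as independent.

Section 3 removes the representation from the model, and Section 4 accounts for the dependence.

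Throughout, $\ell=\log N$, and $c,C$ are positive absolute constants. We write $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product. The vectors $\gamma,Z$ are standard Gaussian and $\sigma$ has independent uniform signs. All three are independent of each other and of the data.

## 3 Modeling Arbitrary Neighborhood Effects

### 3.1 Beyond a Prescribed Treatment Representation

Each pair carries an unobserved state $z_j$, such as the user's own reaction to the item. This state may also influence other pairs.

**Assumption 1 (Independent Exposures).** The $2N$ variables $o_j,z_j$ are independent, and the propensities $p_j=\mathbb P(o_j=1)\in(0,1)$ are known.

**Assumption 2 (Arbitrary Neighborhood Effect).** If $j$ is exposed and its neighbors have exposures $a\in\{0,1\}^{\mathcal N_j}$, its feedback $r_j(a)\in\{-1,1\}$ is an unknown measurable function of $(a,z_{\bar{\mathcal N}_j})$. The data consist of $o$ and the values $r_j(o_{\mathcal N_j})$ with $o_j=1$.

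**Assumption 3 (Neighborhood Overlap).** The known target laws $\pi_j$ on $\{0,1\}^{\mathcal N_j}$ satisfy $\omega_j(a):=\pi_j(a)/\mathbb P(o_{\mathcal N_j}=a)\le M$.

Assumption 3 does not involve the pair's own propensity $p_j$. It holds with $M=1$ if the neighbors keep their logging law. The target of Li et al. corresponds to $\omega_j(a)=\pi(\phi(a))/\mathbb P(g_j=\phi(a))$, and then their bound on inverse joint propensities implies Assumption 3.

We consider losses $\delta(f_j,r)=\mathrm{const}-f_jr$. Examples are the absolute error for $f_j\in[-1,1]$ and, up to scaling, the classification error. Additive ranking metrics also have this form up to terms that do not depend on the ranking, with $f_j$ a position weight. Up to a constant, the ideal loss is

$$
\mathcal L^{\mathrm N}_{\mathrm{ideal}}(f)=-\frac{\langle f,\mu\rangle}{N},\qquad \mu_j=\sum_a\pi_j(a)\,\mathbb E\, r_j(a).
$$

The model class $\mathcal F\subset\mathbb R^N$ is any nonempty finite set. No constant depends on its size, so a bounded class can be discretized as finely as desired. An *instance* specifies the feedback functions and the laws of the states. For a set $\mathcal M$ of instances, the minimax regret is

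$$
\mathrm{Reg}(\mathcal M)=\inf_{\hat f}\sup_{\mathcal M}\ \mathbb E\Big[\mathcal L^{\mathrm N}_{\mathrm{ideal}}(\hat f)-\min_{f\in\mathcal F}\mathcal L^{\mathrm N}_{\mathrm{ideal}}(f)\Big],
$$

where $\hat f\in\mathcal F$ ranges over all possibly randomized learners.

Let $\mathcal M_{\mathrm{all}}$ contain all instances. The linear model $\mathcal M_{\mathrm{lin}}$ has $z_j=(\zeta_j,U_j)$, with $\zeta_j$ a fair bit and $U_j$ independent and uniform on $[-1,1]$, and

$$
r_j(a)=\operatorname{sign}\Big(\alpha_j+\sum_{v\in\mathcal N_j}\beta_{jv}a_v+\sum_{v\in\bar{\mathcal N}_j}\beta'_{jv}\zeta_v-U_j\Big).
$$

Thus the mean feedback given $\zeta$ is an affine function with unknown coefficients, clipped to $[-1,1]$. In the submodel $\mathcal M_{\mathrm{exp}}$ only exposures spill over, that is, $\beta'_{jv}=0$ for $v\ne j$. The submodel $\mathcal M_0$ has $\beta=\beta'=0$ and hence no interference.

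### 3.2 Proposed Complexity Measures

Let $h(x)=N^{-1}\max_{f\in\mathcal F}\langle f,x\rangle$. Let $\mathcal W$ be the set of $N\times N$ matrices whose rows have norm at most one and satisfy $W_{jv}=0$ for $v\notin\bar{\mathcal N}_j$. The *neighborhood complexity* is

$$
\mathcal R^{\mathrm N}=\sup_{W\in\mathcal W}\mathbb E\,h(W\gamma).
$$

It depends only on the class and the network. Without neighbors, it is the usual Gaussian complexity.

With $\eta_j=o_j/p_j$, the *selection complexity* is

$$
\mathcal S=\min_{d:\mathcal F\to\mathbb R^N}\ \frac1N\,\mathbb E\max_{f\in\mathcal F}\big[\langle f-d(f),\sigma\circ\eta\rangle+\|d(f)\|_1\big].
$$

The vector $d(f)$ is a part of $f$ that is cheaper to discard than to estimate. Since $\sigma\circ\eta$ is centered, the objective is at least $\max_f\|d(f)\|_1/N$, so the minimum exists. Taking $d=0$ shows that $\mathcal S$ is at most the propensity-weighted Rademacher complexity $\mathbb E\,h(\sigma\circ\eta)$.

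## 4 Minimax Learning under Interference

We first compare arbitrary local effects with linear ones, then derive a learner, and finally prove matching lower bounds.

### 4.1 Effect of Nonlinear Interference

For a compact convex set $K=-K\subset\mathbb R^N$, let $h_K(x)=\max_{f\in K}\langle f,x\rangle$. Every norm on $\mathbb R^N$ has this form.

**Theorem 1 (Linearization).** *Under Assumption 1, let each $Y_j\in[-1,1]$ be a function of $(o_{\mathcal N_j},z_{\bar{\mathcal N}_j})$. For every such $K$,*

$$
\mathbb E\,h_K(\eta\circ Y-\mathbb EY)\le C\ell^{3/2}\sup_{W\in\mathcal W}\mathbb E\,h_K(W\gamma)+C\ell^6\,\mathbb E\,h_K(\sigma\circ\eta).
$$

Interactions of all orders are therefore controlled by first-order ones. The first term contains no propensities, although the same exposures determine both which pairs are observed and what their feedback is.

### 4.2 Proposed Learner

Let $\tilde\mu_j=\eta_j\,\omega_j(o_{\mathcal N_j})\,r_j(o_{\mathcal N_j})$, and let $d$ attain $\mathcal S$. The *trimmed N-IPS learner* is

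$$
\hat f\in\arg\max_{f\in\mathcal F}\ \langle f-d(f),\tilde\mu\rangle .
$$

It uses no model of the feedback.

**Theorem 2 (Regret of Trimmed N-IPS).** *Under Assumptions 1–3, the expected regret of $\hat f$ on every instance is at most $CM(\ell^6\mathcal S+\ell^{3/2}\mathcal R^{\mathrm N})$.*

The same proof covers the untrimmed learner $d=0$, with $\mathbb E\,h(\sigma\circ\eta)$ in place of $\mathcal S$.

### 4.3 Matching Lower Bounds

**Theorem 3 (Lower Bounds).** *Under Assumptions 1–2, for any target laws $\pi_j$,*

*(a) $\mathrm{Reg}(\mathcal M_0)\ge c\,\mathcal S/\ell$;*

*(b) $\mathrm{Reg}(\mathcal M_{\mathrm{lin}})\ge c\,\mathcal R^{\mathrm N}/\ell^{3/2}$;*

*(c) if $\kappa\le p_j\le1-\kappa$ for all $j$, then $\mathrm{Reg}(\mathcal M_{\mathrm{exp}})\ge c\kappa\,\mathcal R^{\mathrm N}/\ell^{3/2}$.*

Part (c) shows that $\mathcal R^{\mathrm N}$ is needed even without spillovers of latent states, when the exposures are sufficiently random. Theorems 2 and 3 immediately give the main result.

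**Theorem 4 (Minimax Regret).** *Under Assumptions 1–3, for every class $\mathcal F$, network and propensity vector,*

$$
c\,\ell^{-3/2}(\mathcal S+\mathcal R^{\mathrm N})\le\mathrm{Reg}(\mathcal M_{\mathrm{lin}})\le\mathrm{Reg}(\mathcal M_{\mathrm{all}})\le CM\ell^6(\mathcal S+\mathcal R^{\mathrm N}),
$$

*and $\mathrm{Reg}(\mathcal M_{\mathrm{all}})\le CM\ell^7\,\mathrm{Reg}(\mathcal M_{\mathrm{lin}})$.*

Consequently, all models between $\mathcal M_{\mathrm{lin}}$ and $\mathcal M_{\mathrm{all}}$ have the same minimax regret up to $CM\ell^7$, and one learner is nearly optimal for all of them. No method, including doubly robust estimation or representation learning, can improve its worst-case regret by more than this factor.

### 4.4 Further Theoretical Analysis

**Theorem 5 (Necessity of a Logarithmic Factor).** *For arbitrarily large $N$, there are a network and a class $\mathcal F\subset[-1,1]^N$, with $p_j\equiv1/2$ and $M=1$, such that*

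$$
\mathrm{Reg}(\mathcal M_{\mathrm{all}})\ge\frac1{10},\qquad \mathcal S+\mathcal R^{\mathrm N}\le\frac{C(\log\ell)^{3/2}}{\ell}.
$$

The example uses interactions of about $\log N$ different orders. A linear spillover can imitate only a few of these orders at once.

## 5 Row-Column Neighborhoods

We now specialize to a network used in the experiments of Li et al. (2024). Here $\mathcal D=\mathcal U\times\mathcal I$, and two distinct pairs are neighbors if they share the user or the item. Define user-level and item-level complexities by

$$
\mathcal R^{\mathrm U}=\sup_{s\in[-1,1]^{\mathcal D}}\mathbb E\,h\big((s_{ui}\gamma_u)_{u,i}\big),\qquad \mathcal R^{\mathrm I}=\sup_{s\in[-1,1]^{\mathcal D}}\mathbb E\,h\big((s_{ui}\gamma_i)_{u,i}\big).
$$

Let $\mathcal M_{\mathrm{count}}$ contain the instances in which $r_j$ depends only on $z_j$ and on two counts, the numbers of exposed neighbors in its row and in its column.

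**Theorem 6 (Value of the Count Representation).** *Under Assumptions 1–3 with row-column neighborhoods,*

*(a) $\max(\mathcal R^{\mathrm U},\mathcal R^{\mathrm I})\le\mathcal R^{\mathrm N}\le C\sqrt\ell\,(\mathcal R^{\mathrm U}+\mathcal R^{\mathrm I})$;*

*(b) if $\sum p_j(1-p_j)\ge1$ over every row and every column, then*

$$
\mathrm{Reg}(\mathcal M_{\mathrm{count}})\ge c\,\ell^{-3/2}(\mathcal S+\mathcal R^{\mathrm U}+\mathcal R^{\mathrm I}),\qquad \mathrm{Reg}(\mathcal M_{\mathrm{all}})\le CM\ell^7\,\mathrm{Reg}(\mathcal M_{\mathrm{count}}).
$$

The condition in (b) allows very sparse data. If all $p_j\le1/2$, two expected exposures per user and per item suffice.

**Example.** Take $n\ge4$ users and $n$ items, $p_j\equiv1/2$ and $M=1$. With $\theta$ ranging over $\{\pm1\}^n$, let $\mathcal F_1$ consist of the matrices $f_{ui}=\theta_u$, and $\mathcal F_2$ of the matrices $f_{ui}=\theta_{(u+i)\bmod n}$. The classes differ by a relabeling of the pairs. They have the same VC dimension and Rademacher complexity, and both have $\mathcal S\le\sqrt{2/n}$.

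For $\mathcal F_1$, the choice $s\equiv1$ gives $\mathcal R^{\mathrm U}\ge\sqrt{2/\pi}$, so the minimax regret is at least $c\,\ell^{-3/2}$. This also holds for every larger class, including matrix factorization classes that contain $\mathcal F_1$. For $\mathcal F_2$, each coordinate of $\theta$ multiplies a Gaussian of variance at most $n$. Hence $\mathcal R^{\mathrm U},\mathcal R^{\mathrm I}\le n^{-1/2}$, and the minimax regret is at most $C\ell^6/\sqrt n$.

Coloring bounds give no convergence for either class, since any two neighborhoods intersect. The degree-based bound $\sqrt{(2n-1)\log|\mathcal F|/N}$ is also of constant order for both.

## 6 Conclusion

Under independent exposures with known propensities, binary feedback and a bilinear loss, we determined the minimax regret of debiased learning for every model class and network, up to a factor $M\,\mathrm{polylog}(N)$. Linear spillovers of exposures and latent states already attain it. A limitation is the factor $M$: when the target is far from the logging law, the bounds separate and structural knowledge may be much more valuable. On general networks with small propensities, our lower bound uses spillovers of latent states. We have not optimized the powers of $\log N$ or addressed computation.

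## References

- S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak. Online learning of quantum states. *NeurIPS*, 2018.
- A. Ananth. Optimal treatment assignment rules on networked populations. arXiv:2610.32735, 2026.
- P. M. Aronow and C. Samii. Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics*, 2017.
- W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Annals of Mathematics*, 2014.
- J. Bourgain. On the distribution of the Fourier spectrum of Boolean functions. *Israel Journal of Mathematics*, 2002.
- D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 2015.
- S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 2004.
- V. Kandiros, C. Harshaw, and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
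- V. Karwa and E. M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- H. Li, C. Zheng, S. Ding, P. Wu, Z. Geng, F. Feng, and X. He. Be aware of the neighborhood effect: Modeling selection bias under interference. *ICLR*, 2024.
- J. Liu and I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.
- S. Loomba and D. Eckles. Off-policy causal estimation in networks. arXiv:2609.02756, 2026.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 2000.
- R. O'Donnell and Y. Zhao. Polynomial bounds for decoupling, with applications. *CCC*, 2016.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
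- T. Schnabel, A. Swaminathan, A. Singh, N. Chandak, and T. Joachims. Recommendations as treatments: Debiasing learning and evaluation. *ICML*, 2016.
- K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.
- N. Usunier, M.-R. Amini, and P. Gallinari. Generalization error bounds for classifiers trained with interdependent data. *NeurIPS*, 2005.
- D. Viviano. Policy targeting under network interference. *Review of Economic Studies*, 2025.
- I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
- R.-R. Zhang and M.-R. Amini. Generalization bounds for learning under graph-dependence: A survey. *Machine Learning*, 2024.

## Appendix A. Related Work

**Interference in Causal Inference.** Treatment representations are the exposure mappings of Aronow and Samii (2017). Kandiros et al. (2026) and Karwa and Airoldi (2026) study minimax estimation of a single causal effect when the design can be chosen, and Loomba and Eckles (2026) study off-policy estimation. Viviano (2025) and Ananth (2026) bound the regret of learned treatment rules through a combinatorial dimension of the class. Our decision problem differs from theirs: as in Li et al. (2024), a prediction model is chosen for a fixed target. To our knowledge, no earlier work characterizes its minimax regret for each class and network.

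**Learning from Dependent Data.** Fractional colorings (Janson, 2004; Usunier et al., 2005; Zhang and Amini, 2024) and read-$k$ inequalities (Gavinsky et al., 2015) give upper bounds for locally dependent observations. Section 5 shows that these can be vacuous when the regret is polynomially small.

**Sources of the Techniques.** Reducing high-order terms to linear ones by random restriction is familiar from Boolean analysis and decoupling (Bourgain, 2002; O'Donnell and Zhao, 2016). The $\ell_1$ splitting in $\mathcal S$ is modeled on the Bernoulli theorem (Bednorz and Latała, 2014). Zadik (2026) and Liu and Zadik (2026) use related Bayesian arguments to characterize expected suprema. Lemma 2 uses the divergence of a projection as an effective dimension (Meyer and Woodroofe, 2000). Lemma 3 adapts matrix multiplicative weights (Tsuda et al., 2005; Aaronson et al., 2018). Lemma 4 takes the place of vector contraction (Maurer, 2016), whose direct use here can lose the square root of the neighborhood size.

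## Appendix B. Proofs

We use symmetrization, the contraction principle, the Sudakov–Fernique inequality and Dudley's chaining in their standard forms (Ledoux and Talagrand, 1991). We also use $\mathbb E\|W\gamma\|_\infty\le C\sqrt\ell$ for $W\in\mathcal W$.

### B.1 Proof of Theorem 1

For a matrix $b\in\mathbb R^{N\times N}$, define $\rho(b)\in\mathbb R^N$ by

$$
\rho_j(b)=\Big(\sum_{v\in\bar{\mathcal N}_j}b_{jv}^2\Big)^{1/2}.
$$

Then $|\rho(b)-\rho(b')|\le\|b-b'\|_F$. Let $w(K)=\mathbb E\,h_K(Z)$, and let

$$
\mathcal B(K)=\big\{\mathbb E[f(\gamma)\gamma^\top]:\ f:\mathbb R^N\to K\text{ measurable}\big\}.
$$

Call $b$ *typical for $K$* if $\mathbb P(b\gamma\notin K)\le1/3072$. Lemmas 1–4 bound the Rademacher complexity of $\rho(\mathcal B(K))$. This bound is what separates the propensities from the network.

**Lemma 1 (Pisier's K-Convexity Bound; Pisier, 1989, Chapter 2).** *If $f$ is a measurable map from $\mathbb R^N$ into the unit ball of a normed space of dimension at most $N$, then $\mathbb E\big\|\sum_v\gamma_v\,\mathbb E[f(\gamma)\gamma_v]\big\|\le C\ell$.*

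Apply this to the span of $K$ with unit ball $K$. By Markov's inequality, every $b\in\mathcal B(K)$ is typical for $C_0\ell K$, where $C_0\ge1$ is absolute.

**Lemma 2 (One Compression Step).** *Let $K$ be compact, convex and symmetric, let $s,w>0$, and suppose $w(K)\le w$. There is a random symmetric matrix $0\preceq T\preceq I$, whose law depends only on $(K,s,w)$, with the following property. For each $b$ typical for $K$ with $\|b\|_F\le s$,*

$$
\mathbb P\big(\|(I-T)b\|_F\le s/2\ \text{ and }\ s\|T\|_F\le64w\big)\ge\tfrac14\exp(-2^{20}w^2/s^2).
$$

*Proof.* Let $\Psi$ be the Euclidean projection onto $K$. It is 1-Lipschitz and is the gradient of a convex function. Its Jacobian $T(y)$ therefore exists almost everywhere, is symmetric, and satisfies $0\preceq T(y)\preceq I$. Put $\tau=s^2/(1024w)$ and take $T=T(\tau Z)$.

We first analyze $T(y)$ at $y=x+\tau Z$, where $x=b\gamma$. Gaussian integration by parts in $Z$ and in $\gamma$ gives

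$$
\tau\,\mathbb E\operatorname{tr}T(y)=\mathbb E\langle Z,\Psi(y)\rangle\le w,\qquad \mathbb E\operatorname{tr}\big(b^\top(I-T(y))b\big)=\mathbb E\langle x,x-\Psi(y)\rangle .
$$

Since $0\in K$, we have $|x-\Psi(x)|\le|x|\,\mathbb I(x\notin K)$. Using $\mathbb E|x|^4\le3s^4$ and Cauchy–Schwarz,

$$
\mathbb E\langle x,x-\Psi(x)\rangle\le s^2\sqrt{3/3072}=s^2/32 .
$$

A projection satisfies $|\Psi(y)-\Psi(x)|^2\le\langle\tau Z,\Psi(y)-\Psi(x)\rangle$, and the right side has mean at most $\tau w$. Hence

$$
\mathbb E\langle x,\Psi(x)-\Psi(y)\rangle\le s\sqrt{\tau w}=s^2/32.
$$

As $(I-T(y))^2\preceq I-T(y)$ and $T(y)^2\preceq T(y)$, we obtain

$$
\mathbb E\|(I-T(y))b\|_F^2\le s^2/16,\qquad \mathbb E\,s^2\|T(y)\|_F^2\le1024w^2 .
$$

By Markov's inequality, $T(y)$ has both required properties with probability at least $1/2$.

Let $q$ be the probability that $T(\tau Z)$ has them. By convexity, the Kullback–Leibler divergence of the law of $y$ from that of $\tau Z$ is at most $s^2/(2\tau^2)=2^{19}w^2/s^2$. Data processing gives $\frac12\log(1/q)\le2^{19}w^2/s^2+\log2$, which is the claim. ∎

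**Lemma 3 (Covering for a Fixed Left Factor).** *For $G\in\mathbb R^{N\times q}$ and $0<\epsilon\le1$, the set $\{\rho(GX):X\in\mathbb R^{q\times N},\ \|X\|_F\le1\}$ can be covered by*

$$
\exp\big(C\epsilon^{-2}\log(qN+1)\log(N/\epsilon)\big)
$$

*Euclidean balls of radius $\epsilon\|G\|_F$.*

*Proof.* Let $X_v$ be the columns of $X$ and $G_j$ the rows of $G$. Let $P$ be block diagonal, with blocks $X_vX_v^\top$ and a final scalar block $1-\|X\|_F^2$. It is positive semidefinite, with trace one and order $qN+1$. Let $\Pi_j$ be the orthogonal projection that projects onto the span of $G_j$ in each block $v\in\bar{\mathcal N}_j$ and vanishes on the other blocks. Then

$$
\rho_j(GX)=|G_j|\sqrt{\operatorname{tr}(\Pi_jP)} .
$$

For symmetric $H$, put $Q_H=e^H/\operatorname{tr}e^H$ and $V(H)=\log\operatorname{tr}e^H-\operatorname{tr}(HP)\ge0$. Start from $H=0$, where $V=\log(qN+1)$.

Suppose that for some $j$ the numbers $\alpha=\operatorname{tr}(\Pi_jP)$ and $\beta=\operatorname{tr}(\Pi_jQ_H)$ satisfy $|\sqrt\alpha-\sqrt\beta|>\epsilon$. Since $\alpha,\beta\in[0,1]$, the number $x=|\alpha-\beta|/(2\alpha+2\beta)$ lies in $[\epsilon/2,1/2]$. Choose $t$ with the sign of $\alpha-\beta$ such that $|t|\in(x/2,x]$ is a power of two, and replace $H$ by $H+t\Pi_j$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ gives

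$$
V(H+t\Pi_j)-V(H)\le(e^t-1)\beta-t\alpha\le-|t||\alpha-\beta|+t^2\beta\le-\frac{(\alpha-\beta)^2}{8(\alpha+\beta)}\le-\frac{\epsilon^2}8 .
$$

The process therefore stops within $8\epsilon^{-2}\log(qN+1)$ steps. At that point the vector $\big(|G_j|\sqrt{\operatorname{tr}(\Pi_jQ_H)}\big)_j$ is within $\epsilon\|G\|_F$ of $\rho(GX)$. This vector is determined by $G$ and the sequence of pairs $(j,t)$, and each pair has at most $2N\log_2(4/\epsilon)$ possible values. Counting sequences proves the claim. ∎

**Lemma 4 (Contraction for Neighborhood Row Norms).** *For every compact convex symmetric $K$,*

$$
\mathbb E\sup_{b\in\mathcal B(K)}\langle\sigma,\rho(b)\rangle\le C\ell^4w(K).
$$

*Proof.* Assume $K\ne\{0\}$. Let $K_0=C_0\ell K$, $w=w(K_0)$ and $s_t=2^{1-t}w$. For $b\in\mathcal B(K)$, Bessel's inequality gives

$$
\|b\|_F\le\max_{f\in K}|f|\le\sqrt{\pi/2}\,w(K)\le s_0.
$$

Recursively draw $T_t$ from Lemma 2 applied to $(K_t,s_t,w)$, and set $K_{t+1}=(I-T_t)K_t$. Since $I-T_t$ is a contraction, the Sudakov–Fernique inequality gives $w(K_{t+1})\le w$. The law of this sequence does not depend on $b$.

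Given $b\in\mathcal B(K)$, put $b_0=b$ and $b_{t+1}=(I-T_t)b_t$. Each $b_t$ is typical for $K_t$. Applying Lemma 2 conditionally at each step shows that, with probability at least $\exp(-C4^m)$,

$$
\|b_{t+1}\|_F\le s_{t+1}\quad\text{and}\quad s_t\|T_t\|_F\le64w\qquad\text{for all }t<m .
$$

Let $G=\sqrt m\,[s_0T_0,\dots,s_{m-1}T_{m-1}]$, and let $X$ stack the matrices $b_t/(\sqrt m\,s_t)$ vertically. Then $GX=\sum_{t<m}T_tb_t=b-b_m$. On the event above,

$$
\|G\|_F\le64mw,\qquad\|X\|_F\le1,\qquad\|b-GX\|_F\le s_m.\tag{A.1}
$$

Fix $1\le m\le m_*:=\lceil\log_2N\rceil$. Take $J$ matrices in $\mathcal B(K)$ whose images under $\rho$ are pairwise more than $4s_m$ apart. By averaging, a single $G$ satisfies (A.1) for at least $J\exp(-C4^m)$ of them, each with its own $X$.

Apply Lemma 3 to this $G$ with $\epsilon=2^{-m}/(32m)$. It gives at most $\exp(C4^m\ell^4)$ centers, and each of these images is within $2s_m$ of a center. No two can share a center, so $\log J\le C4^m\ell^4$.

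Thus $\rho(\mathcal B(K))$ has a $4s_m$-net of size at most $\exp(C4^m\ell^4)$. It also lies in the ball of radius $s_0$. Chaining yields

$$
\mathbb E\sup_b\langle\sigma,\rho(b)\rangle\le4\sqrt N\,s_{m_*}+C\sum_{m=1}^{m_*}s_m2^m\ell^2\le C\ell^3w\le C\ell^4w(K).\qquad∎
$$

*Proof of Theorem 1.* Write $\eta\circ Y-\mathbb EY=(\eta-\mathbf 1)\circ\mathbb EY+\eta\circ(Y-\mathbb EY)$. By symmetrization and contraction, the first part contributes at most $2\,\mathbb E\,h_K(\sigma\circ\eta)$. For the second, define

$$
\Phi(y)=\sup_{W\in\mathcal W}\mathbb E_\gamma\,h_K(y\circ W\gamma),\qquad y\in[0,\infty)^N.
$$

*Step 1: a mixture of conditionally additive terms.* List the variables $o_v,z_v$ as $x_1,\dots,x_n$, with $n=2N$. For a set $A$ of variables and $v\in A$, put

$$
X^A_{jv}=\mathbb E[Y_j\mid x_{A^c},x_v]-\mathbb E[Y_j\mid x_{A^c}].
$$

Fix $j$. Order the $n-1$ variables other than $o_j$ uniformly at random as $v_1,v_2,\dots$, and let $A_m=\{v_1,\dots,v_m\}$. Since $Y_j$ is independent of $o_j$, telescoping gives $Y_j-\mathbb EY_j=\sum_mX^{A_m}_{jv_m}$.

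Given $A_m$, the element $v_m$ is uniform in $A_m$. Moreover, a uniform $m$-subset of all $n$ variables avoids $o_j$ with probability $(n-m)/n$. Averaging over the order therefore gives, simultaneously for all $j$,

$$
Y-\mathbb EY=\sum_{m=1}^{n-1}\frac n{m(n-m)}\,\mathbb E_{|A|=m}\,\Lambda^A,\qquad \Lambda^A_j=\mathbb I(o_j\notin A)\sum_{v\in A}X^A_{jv}.\tag{A.2}
$$

The coefficients sum to $2\sum_{m<n}1/m\le C\ell$.

*Step 2: each term is controlled by a linear spillover.* Fix $A$ and condition on $x_{A^c}$. This fixes $\eta_j$ whenever $o_j\notin A$. Let $X$ be the matrix $X^A$ with all other rows set to zero.

The columns of $X$ are conditionally independent and centered, and $|X_{jv}|\le2$. By orthogonality, $\sum_v\mathbb E[X_{jv}^2\mid x_{A^c}]\le\operatorname{Var}(Y_j\mid x_{A^c})\le1$. Since $e^t\le1+2t$ on $[0,1]$, the conditional mean of $\exp(\sum_vX_{jv}^2/4)$ is at most $e^{1/2}$. The largest row norm $B$ of $X$ thus satisfies $\mathbb E[B\mid x_{A^c}]\le C\sqrt\ell$.

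The entry $X_{jv}$ vanishes unless $x_v$ is an argument of $Y_j$. Separating exposure columns from state columns, and padding with zeros, splits $X$ into two matrices in $B\mathcal W$. Symmetrizing and replacing signs by Gaussians gives

$$
\mathbb E\big[h_K(\eta\circ\Lambda^A)\mid x_{A^c}\big]\le C\,\mathbb E[B\mid x_{A^c}]\,\Phi(\eta^A)\le C\sqrt\ell\,\Phi(\eta^A),
$$

where $\eta^A_j=\eta_j\mathbb I(o_j\notin A)$. Since $\mathcal W$ is closed under setting rows to zero, $\Phi(\eta^A)\le\Phi(\eta)$. By (A.2),

$$
\mathbb E\,h_K\big(\eta\circ(Y-\mathbb EY)\big)\le C\ell^{3/2}\,\mathbb E\,\Phi(\eta).\tag{A.3}
$$

*Step 3: removing the propensities.* Write the maximizer in $h_K$ as a function $f(\gamma)$ and optimize each row of $W$. This gives

$$
\Phi(y)=\sup_{b\in\mathcal B(K)}\langle y,\rho(b)\rangle .
$$

The $\eta_j$ are independent with mean one, so symmetrization yields

$$
\mathbb E\,\Phi(\eta)\le\Phi(\mathbf 1)+2\,\mathbb E\sup_{b\in\mathcal B(K)}\langle\sigma,\eta\circ\rho(b)\rangle .
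$$

With $D=\operatorname{diag}(\eta)$, we have $\eta\circ\rho(b)=\rho(Db)$ and $Db\in\mathcal B(DK)$. Apply Lemma 4 conditionally on $\eta$, and note that $w(DK)\le C\sqrt\ell\,\mathbb E_\sigma h_K(\sigma\circ\eta)$ by contraction. We get

$$
\mathbb E\,\Phi(\eta)\le\Phi(\mathbf 1)+C\ell^{9/2}\,\mathbb E\,h_K(\sigma\circ\eta).
$$

Substituting into (A.3) completes the proof. ∎

### B.2 Proof of Theorem 2

Let $\mathcal H=\{f-d(f):f\in\mathcal F\}$ and $K=\operatorname{conv}(\mathcal H-\mathcal H)$. Recall that $\|d(f)\|_1\le N\mathcal S$ for all $f$. For a symmetric random vector $x$, we have $\mathbb E\,h_K(x)=2\,\mathbb E\max_{y\in\mathcal H}\langle y,x\rangle$. Hence, for $W\in\mathcal W$,

$$
\mathbb E\,h_K(\sigma\circ\eta)\le2N\mathcal S,\qquad \mathbb E\,h_K(W\gamma)\le2N\mathcal R^{\mathrm N}+C\sqrt\ell\,N\mathcal S .
$$

Let $f^*$ minimize the ideal loss. The definition of $\hat f$ and $\|\mu\|_\infty\le1$ give

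$$
\langle f^*-\hat f,\mu\rangle\le2N\mathcal S+h_K(\tilde\mu-\mu).
$$

The variables $Y_j=\omega_j(o_{\mathcal N_j})r_j(o_{\mathcal N_j})/M$ satisfy the conditions of Theorem 1, and $\tilde\mu-\mu=M(\eta\circ Y-\mathbb EY)$. Since $M\ge1$, the result follows. ∎

### B.3 Proof of Theorem 3

For any prior on $\mathcal M$, comparison with the Bayes learner gives

$$
\mathrm{Reg}(\mathcal M)\ge\mathbb E\,h(\mu)-\mathbb E\,h\big(\mathbb E[\mu\mid\text{data}]\big).\tag{A.4}
$$

Let $\Delta=N^{-1}\max_{f,f'\in\mathcal F}\|f-f'\|_\infty$. We will use

$$
\mathbb E\,h(x)\le\Delta\,\mathbb E\|x\|_1\ \text{ for centered }x,\qquad \Delta\le8\,\mathrm{Reg}(\mathcal M_0).\tag{A.5}
$$

The first inequality follows by subtracting a fixed element of $\mathcal F$. For the second, let $\mu$ be $\pm1/2$ with equal probability at a coordinate attaining $\Delta$, and zero elsewhere. Then $\mathbb E\,h(\mu)=\Delta/4$. The posterior mean is symmetric with magnitude at most $1/4$, so the last term of (A.4) is at most $\Delta/8$.

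*Proof of Theorem 3(a).* Let $\xi=\sigma\circ\eta$, which takes finitely many values. Write the expected maximum in $\mathcal S$ as a maximum over couplings of $\xi$ with a random $f\in\mathcal F$. The objective is linear in the coupling and convex in $d$, and the couplings form a compact convex set. The minimax theorem gives

$$
N\mathcal S=\max_{\text{couplings}}\ \inf_d\ \mathbb E\big[\langle f-d(f),e\rangle+\|d(f)\|_1\big],\qquad e=\mathbb E[\xi\mid f].
$$

The infimum equals $\mathbb E\langle f,e\rangle$ if $\|e\|_\infty\le1$ almost surely, and $-\infty$ otherwise. So some conditional expectation $e$ of $\xi$ satisfies $\|e\|_\infty\le1$ and $\mathbb E\,h(e)\ge\mathcal S$.

Set $\mu^{(0)}=e/4$. Use the law of $\mu^{(k)}$ as a prior on $\mathcal M_0$, and let $\mu^{(k+1)}$ be the resulting posterior mean. Each $\mu^{(k)}$ is centered and lies in $[-1/4,1/4]^N$. By Jensen's inequality and $\cosh t-1\le t^2$ on $[-1,1]$,

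$$
\log\mathbb E\,e^{\langle y,\mu^{(k)}\rangle}\le\log\mathbb E\,e^{\langle y,\xi\rangle/4}\le\sum_j\frac{y_j^2}{16p_j}\qquad\text{if all }|y_j|\le4p_j.\tag{A.6}
$$

Let $E_k=\mathbb E\sum_jp_j(\mu^{(k)}_j)^2$, and let $I_k$ be the mutual information between $\mu^{(k)}$ and its data. A sign with mean $t$ has divergence at most $t^2$ from a fair sign. Comparing with the data law at $\mu=0$ therefore gives $I_k\le E_k$.

For every realization of the data and every $y$, the variational formula for relative entropy gives

$$
\mathrm{KL}(\text{posterior}\,\|\,\text{prior})\ge\langle y,\mu^{(k+1)}\rangle-\log\mathbb E\,e^{\langle y,\mu^{(k)}\rangle},
$$

where the last expectation is under the prior. Choose $y_j=8p_j\mu^{(k+1)}_j$, use (A.6), and average over the data. This gives $I_k\ge4E_{k+1}$, and hence $E_k\le4^{-k}N/16$.

Next choose $y$ equal to $\mu_j^{(k+1)}$ at coordinate $j$ and zero elsewhere. Hoeffding's lemma gives $\mathbb E(\mu^{(k+1)}_j)^2\le2I_k\le4^{-k}N$. Thus $\mathbb E\|\mu^{(k+1)}\|_1\le1$ for $k=\lceil\frac32\log_2N\rceil$.

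Summing (A.4) over the priors $\mu^{(0)},\dots,\mu^{(k)}$ and using (A.5),

$$
\mathcal S/4\le\mathbb E\,h(\mu^{(0)})\le(k+1)\,\mathrm{Reg}(\mathcal M_0)+\Delta\le(k+9)\,\mathrm{Reg}(\mathcal M_0).\qquad∎
$$

For the other lower bounds, we hide unknown coefficients behind random switches. The states are $z_j=(\zeta_j,U_j)$, as in $\mathcal M_{\mathrm{lin}}$.

**Lemma 5 (Hidden Coefficients).** *Let $t_1,\dots,t_n$ be independent binary functions of $(o,\zeta)$ with $\kappa\le\mathbb P(t_v=1)\le1-\kappa$. Let $W\in\mathbb R^{N\times n}$ have rows of norm at most one. Whenever $W_{jv}\ne0$, suppose there is a binary function $t_{jv}(a,\zeta_{\bar{\mathcal N}_j})$ that equals $t_v$ if $o_j=1$ and $a=o_{\mathcal N_j}$. Suppose that $\mathcal M$ contains all instances*

$$
r_j(a)=\operatorname{sign}\Big(\alpha_j+\sum_{v:W_{jv}\ne0}\beta_{jv}t_{jv}-U_j\Big).
$$

*Then $\mathbb E\,h(W\gamma)\le C\kappa^{-1}\ell^{3/2}\,\mathrm{Reg}(\mathcal M)$.*

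*Proof.* Let $q_{jv}$ be the probability that $t_{jv}=1$ when $a\sim\pi_j$ independently of $\zeta$. Split $W$ into its entries with $q_{jv}\ge1/2$ and the rest. Complementing all switches reduces the second case to the first. As $h$ is subadditive, we may assume at the cost of a factor two that $q_{jv}\ge1/2$ on the support of $W$.

For a set $A$ of columns, let $W_A$ be $W$ with the other columns set to zero, and put $F(A)=\mathbb E\,h(W_A\gamma)$. Let $\lambda=1/(4\sqrt\ell)$. Draw a standard Gaussian $\theta\in\mathbb R^n$ and take

$$
\alpha_j=0,\qquad\beta_{jv}=\lambda(W_A)_{jv}\,\theta_v/q_{jv}.
$$

Without clipping, the target mean would be $\lambda W_A\theta$. For fixed $(a,\zeta)$, the sum $\sum_v\beta_{jv}t_{jv}$ is a centered Gaussian with standard deviation at most $2\lambda$. Therefore

$$
\mathbb E\|\mu-\lambda W_A\theta\|_1\le N\,\mathbb E(2\lambda|\gamma_1|-1)_+\le2\lambda Ne^{-1/(8\lambda^2)}=2\lambda/N .
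$$

Replacing $\mu$ by $\lambda W_A\theta$ in the loss thus changes the Bayes regret of any learner by at most $2\lambda\Delta/N$.

The data are a function of $(o,z,t\circ\theta)$, and $\mathbb E[\theta\mid o,z,t\circ\theta]=t\circ\theta$. With $T=\{v:t_v=1\}$, it follows that

$$
\mathrm{Reg}(\mathcal M)\ge\lambda\big[F(A)-\mathbb E\,F(A\cap T)\big]-2\lambda\Delta/N .
$$

Since $\mathcal M\supseteq\mathcal M_0$, (A.5) gives $F(A)-\mathbb E\,F(A\cap T)\le C\sqrt\ell\,\mathrm{Reg}(\mathcal M)$ for every $A$.

Start from all columns and intersect successively with $k=\lceil2\ell/\kappa\rceil$ independent copies of $T$. Each column survives with probability at most $(1-\kappa)^k\le N^{-2}$. By (A.5), the expected final value of $F$ is at most $\Delta\le8\,\mathrm{Reg}(\mathcal M)$. Summing the $k$ differences proves the claim. ∎

*Proof of Theorem 3(b) and (c).* For (b), apply Lemma 5 to any $W\in\mathcal W$ with $t_v=t_{jv}=\zeta_v$ and $\kappa=1/2$. For (c), split $W$ into its diagonal and off-diagonal parts. Use $t_j=t_{jj}=\zeta_j$ for the former. Use $t_v=o_v$ and $t_{jv}=a_v$ for the latter. Both families of instances lie in $\mathcal M_{\mathrm{exp}}$. ∎

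### B.4 Proof of Theorem 5

*Construction.* Let $L$ be large, $k=4^L$ and $n=k^{10}$. Take $k$ hub pairs with empty neighborhoods and $L$ groups of $n$ further pairs. Then $N=k+Ln$, and $\ell$ is of order $L$. For each pair $j$ in group $m$, include each hub in $\mathcal N_j$ independently with probability $2^{-m}$.

For $y\in\{\pm1\}^k$, let $\chi_j(y)=\prod_{v\in\mathcal N_j}y_v$. Let $u_m(y)$ be the unit vector with coordinates $\chi_j(y)/\sqrt n$ over group $m$. By Hoeffding's inequality and a union bound, we can fix the neighborhoods so that:

- no pair in a group has an empty neighborhood;
- each hub lies in at most $2^{1-m}n$ neighborhoods of group $m$;
- for all $m,y,y'$, the product $\langle u_m(y),u_m(y')\rangle$ is within $k^{-4}$ of $(1-2^{1-m})^{\operatorname{dist}(y,y')}$, where $\operatorname{dist}$ is Hamming distance.

Let $\mathcal F$ consist of the vectors equal to $\chi_j(y)$ on the groups and zero on the hubs. Let each $\pi_j$ be the logging law.

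*The regret is large.* Give the hubs uniform latent signs $z\in\{\pm1\}^k$ and constant feedback. Draw a uniform parameter $\theta\in\{\pm1\}^k$. Using private randomness, give every other pair the conditional mean feedback $(\chi_j(\theta)+\chi_j(z))/2$. Then $\mu_j=\chi_j(\theta)/2$ on the groups, and $h(\mu)=Ln/(2N)$.

The joint law with the data is symmetric in $\theta$ and $z$. So a learner that outputs $\hat y$ has

$$
\frac{\mathbb E\langle\hat f,\mu\rangle}N=\frac n{4N}\sum_m\mathbb E\langle u_m(\hat y),u_m(\theta)+u_m(z)\rangle\le\frac{\sqrt2\,Ln}{4N},
$$

because $\mathbb E\langle u_m(\theta),u_m(z)\rangle=0$. The regret is at least $1/10$ for large $L$.

*The complexities are small.* Since $|\mathcal F|\le2^k$, both $\mathcal S$ and the contribution of the diagonal of any $W\in\mathcal W$ are at most $C\sqrt{k/N}$.

Let $W_m$ be the block of $W$ with rows in group $m$ and hub columns, divided by $\sqrt n$. Then $\|W_m\|_F\le1$, and Cauchy–Schwarz in each row gives $\|W_m\|_{\mathrm{op}}^2\le2^{1-m}$. It suffices to prove, for any function $y=y(\gamma)$, that

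$$
\sum_{m=1}^L\mathbb E\langle u_m(y),W_m\gamma\rangle\le C(\log L)^{3/2}.\tag{A.7}
$$

Put $R_m=2^{m+1}\log k$. Call a point *$m$-heavy* if its Hamming ball of radius $R_m$ has probability at least $k^{-4}$ under the law of $y$. Let $m(y)$ be the first $m\le L$ at which $y$ is heavy, or $L+1$ if there is none.

First consider $m<m(y)$. Let $\Sigma_m=\mathbb E[\mathbb I(m<m(y))\,u_m(y)u_m(y)^\top]$. Points at distance greater than $R_m$ satisfy $|\langle u_m(y),u_m(y')\rangle|\le2k^{-4}$. Expanding with an independent copy of $y$ gives $\|\Sigma_m\|_F^2\le2k^{-4}$. These terms thus contribute at most

$$
\sum_m\sqrt{k\operatorname{tr}(W_m^\top\Sigma_mW_m)}\le L\sqrt{2/k}.
$$

Now consider $m\ge m(y)$. A maximal set of $m$-heavy points with pairwise distances greater than $2R_m$ has at most $k^4$ elements. So there is a fixed set $\mathcal Y$ of at most $Lk^4$ points that contains some $y_0$ with $\operatorname{dist}(y,y_0)\le2R_{m(y)}$. For this point,

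$$
|u_m(y)-u_m(y_0)|^2\le\min\{4,\ 16\cdot2^{m(y)-m}\log k+2k^{-4}\}.
$$

Hence $\sum_{m\ge m(y)}|u_m(y)-u_m(y_0)|\le C\log L$. Gaussian concentration gives $\mathbb E\max_m|W_m\gamma|\le C\sqrt{\log L}$, so replacing $y$ by $y_0$ costs at most $C(\log L)^{3/2}$. Finally,

$$
\sum_m\mathbb E\max_{y_0\in\mathcal Y}|\langle u_m(y_0),W_m\gamma\rangle|\le\sum_m\min\{1,C2^{-m/2}\sqrt L\}\le C\log L .
$$

This proves (A.7). ∎

### B.5 Proof of Theorem 6

(a) Fix an item $i_0$. The matrix whose only nonzero entries are $W_{(u,i),(u,i_0)}=s_{ui}$ lies in $\mathcal W$. Thus $\mathcal R^{\mathrm U}\le\mathcal R^{\mathrm N}$, and likewise for items.

Conversely, split $W\in\mathcal W$ as $W'+W''$, where $W'$ keeps the entries joining pairs with the same user. The vector $X=W'\gamma$ has independent symmetric user blocks, so it has the same law as $(\sigma_uX_{ui})_{u,i}$. Conditioning on $X$ and replacing signs by Gaussians gives

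$$
\mathbb E\,h(X)\le\sqrt{\pi/2}\ \mathbb E\|X\|_\infty\,\mathcal R^{\mathrm U}\le C\sqrt\ell\,\mathcal R^{\mathrm U}.
$$

The same argument with item blocks applies to $W''$.

(b) Let $B_u=\sum_io_{ui}$. Then $|\mathbb E(-1)^{B_u}|=\prod_i|1-2p_{ui}|\le e^{-2}$, so every atom of $B_u$ has probability below $3/5$. Let $k_u$ be the smallest integer with $\mathbb P(B_u\le k_u)\ge1/5$. The switches $t_u=\mathbb I(B_u>k_u)$ are independent, with probabilities in $[1/5,4/5]$.

When $(u,i)$ is exposed, $B_u$ is one plus the number of its exposed row neighbors. Lemma 5 therefore applies within $\mathcal M_{\mathrm{count}}$ to the matrix whose only nonzero entries are $W_{(u,i),u}=s_{ui}$. It gives $\mathcal R^{\mathrm U}\le C\ell^{3/2}\,\mathrm{Reg}(\mathcal M_{\mathrm{count}})$, and the same holds for $\mathcal R^{\mathrm I}$.

Since $\mathcal M_0\subseteq\mathcal M_{\mathrm{count}}$, Theorem 3(a) gives $\mathcal S\le C\ell\,\mathrm{Reg}(\mathcal M_{\mathrm{count}})$. These three bounds prove the first inequality. Together with part (a) and Theorem 2, they prove the second. ∎
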